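\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\tbf}{\mathbf{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tp}{top}

\title{Sharp Spectral Bias of Deep Convolutional\\ Neural Tangent and Gaussian Process Kernels}
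\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, every eigenvalue of the Gaussian process and neural tangent kernels of deep ReLU convolutional networks on a product of spheres. The estimate is uniform over all frequency vectors and allows any depth, filter sizes and overlap between patches. Earlier results gave bounds with different exponents, or asymptotics along rays for non-overlapping patches. Our formula is expressed through nested covers of the high frequency pixels by receptive fields. It shows that the distance between pixels and the filter size change the exponent of the decay, that logarithmic factors can occur, and that the two kernels differ by exactly one derivative. When the frequencies in the receptive field are comparable we also find the leading constant and its dependence on pixel position.
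\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) of infinite width is described by two kernels, its Gaussian process kernel (CGPK) and its neural tangent kernel (CNTK) \cite{jacot,arora}. In this regime gradient descent fits an eigenfunction of the kernel in a time inversely proportional to its eigenvalue. The eigenvalues therefore measure which functions the architecture prefers. They also determine the reproducing kernel Hilbert space (RKHS), and knowing all of them up to constants amounts to knowing its norm up to equivalence. For fully connected ReLU networks this has been achieved \cite{biettibach,chenxu}.

The convolutional case was studied by Geifman, Galun, Jacobs and Basri \cite{ggjb}, for inputs with $d$ pixels, each a unit vector with $\zeta$ channels. The eigenfunctions are products of spherical harmonics, indexed by a vector $\kk$ of frequencies, one for each pixel. Their main theorem \cite[Thm.~3.5]{ggjb} states that, for $\kk$ supported in the receptive field,
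\begin{equation}\label{eq:old}
 c\prod_{k_i>0}k_i^{-(\zeta+2)}\;\le\;\lambda_\kk\;\le\;C\prod_{k_i>0}k_i^{-(\zeta-1+\beta/d)},
\end{equation}
where $\beta=3$ for CGPK and $\beta=1$ for CNTK. (Their lower bound has a further factor, which depends on position and is bounded for a fixed architecture.) Cagnetta, Favero and Wyart \cite{cfw} later obtained the decay along rays for networks with non-overlapping patches. Neither result determines $\lambda_\kk$ for a general $\kk$, whose entries can be scattered over the image and have very different sizes.

In this paper we solve that problem. We prove the following.
\begin{enumerate}
\item Every eigenvalue is comparable to an explicit function of $\kk$, with constants independent of $\kk$ (Theorem~\ref{thm:main}). The function is a maximum of finitely many monomials with logarithmic factors, and the logarithms cannot be omitted.
\item If the frequency is about $k$ on a set $A$ of pixels and bounded elsewhere, the CGPK eigenvalue has order $k^{-e(A)}$. Here $e(A)$ is the least cost of covering $A$ by receptive fields, at a price of $3$ for each field used and $\zeta-1$ for each pixel covered.
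\item The ratio between corresponding CNTK and CGPK eigenvalues has order $1+\|\kk\|^2$.
\item When all frequencies in the receptive field are comparable, there is an exact asymptotic formula. In it, each frequency is divided by the square root of the fraction of paths that reach its pixel.
\end{enumerate}
The preference for locality is thus stronger than the multiplicative effect described in \cite{ggjb}. With three channels and filters of size two, a pair of pixels of frequency $k$ has a CGPK eigenvalue of order $k^{-7}$ if the pixels are adjacent, $k^{-9}$ if they are at distance two, and $k^{-10}$ if they are further apart within the receptive field.

\section{Preliminaries and notation}

Inputs are $\x=(\x^{(1)},\dots,\x^{(d)})\in(\mathbb S^{\zeta-1})^d$, with $\zeta\ge2$ and the uniform probability measure. We put $m=\zeta-1$ and $t_i=\langle\x^{(i)},\z^{(i)}\rangle$. We write $\N=\{0,1,\dots\}$, $\Dy=\{1,2,4,8,\dots\}$ and $\bar x=\max(1,x)$. Bars, squares and inequalities apply to vectors entrywise, and $\|\cdot\|$ is the maximum norm. The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $\zeta$ and the architecture. All proofs are in the appendix.

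\subsection{The network model}

Following \cite{dfs}, we describe an architecture by a finite directed acyclic graph with nodes $\V=\R\sqcup\Un$. The nodes in $\R\subseteq[d]$ are pixels and have no children. Each \emph{unit} $v\in\Un$ stands for all the channels at one position in one layer. Its children $u$ are the nodes that it reads, and they carry weights $w_{vu}>0$ with $\sum_uw_{vu}=1$. There is an output unit $o$ of which every other node is a descendant. We assume that the depth is at least two, that is, $|\Un|\ge2$. For $S\subseteq\Un$, the \emph{receptive field} $\R(S)$ is the set of pixels that descend from a member of $S$. We say that $S$ \emph{covers} $A$ if $A\subseteq\R(S)$.

This model includes signals in any dimension, with arbitrary strides, dilations and filter sizes. The network of \cite{ggjb}, which we call the \emph{standard network}, has a $1\times1$ convolution followed by $L-1\ge1$ cyclic convolutions with filters of size $q$. In it, the unit $(1,i)$ reads pixel $i$. For $l\ge2$ the unit $(l,i)$ reads $(l-1,i),\dots,(l-1,i+q-1)$ with weights $1/q$. We keep $o=(L,1)$ and its descendants.

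In examples we take $q\ge2$ and $d\ge(L-1)(q-1)+1$. Then $\R$ is an interval of length $(L-1)(q-1)+1$. The units correspond to its subintervals of lengths $1,q,2q-1,\dots$, and descent corresponds to inclusion.

\subsection{CGPK and CNTK}\label{sec:kernels}

The arc-cosine kernels \cite{chosaul} are
\[
 \kappa_0(u)=\frac{\pi-\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.
\]
Set $\Sigma_i=\Theta_i=t_i$ for a pixel $i$. For a unit $v$ set
\begin{equation}\label{eq:rec}
 g_v=\sum_uw_{vu}\Sigma_u,\qquad \Sigma_v=\kappa_1(g_v),\qquad
 \Theta_v=\frac12\Big(\Sigma_v+\kappa_0(g_v)\sum_uw_{vu}\Theta_u\Big).
\end{equation}
The CGPK and CNTK of one output of the equivariant network are $\Sigma_o$ and $\Theta_o$. For the standard network $\Sigma_o$ is the kernel CGPK-EqNet of \cite{ggjb}. Their recursion for CNTK-EqNet gives the average of $q$ shifts of $\Theta_o$. Section~\ref{sec:trace} treats such averages, together with the fully connected and pooling heads.

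To handle both kernels at once, let
\[
 \tau=0\ \text{ for }\Sigma_o,\qquad \tau=1\ \text{ for }\Theta_o,\qquad \beta=3-2\tau,\qquad D=m|\R|.
\]
Either kernel is a power series $\sum_{\n\in\N^\R}b_\n\tbf^\n$ with non-negative coefficients of sum one. Its eigenfunctions are the \emph{SH-products} $\prod_iY_{k_i,j_i}(\x^{(i)})$, where $Y_{k,j}$ is a spherical harmonic of degree $k$, and the eigenvalue $\lambda_\kk$ depends only on the degrees \cite{ggjb}. It vanishes if $k_i>0$ for some $i\notin\R$, so until Section~\ref{sec:trace} we take $\kk\in\N^\R$.

\section{The spectrum of CGPKs and CNTKs}

We first estimate the power series coefficients (Sec.~\ref{sec:coef}) and from them the eigenvalues (Sec.~\ref{sec:eq}). We then compute the effect of position (Sec.~\ref{sec:pos}) and pass to the other heads (Sec.~\ref{sec:trace}).

\subsection{Power series coefficients}\label{sec:coef}

The coefficients $b_\n$ are the distribution of a branching process on the graph \cite{dfgs,liang}. A particle at a unit has a random number of offspring with generating function $\kappa_1$, and each of them moves to a random child of the unit. Starting from one particle at $o$, $b_\n$ is the probability that each pixel $i$ receives $n_i$ particles.

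This distribution is far from a product, because a large family splits among the pixels in almost deterministic proportions. In particular the pointwise bound $b_\n\lesssim\prod_i\bar n_i^{-1-3/(2d)}$, stated for CGPK in \cite[Thm.~3.5(1)]{ggjb}, fails already for $d=q=L=2$ (Appendix~\ref{app:false}). We estimate instead the sums of the coefficients against weights that vary at most polynomially.

\begin{definition}
A positive function $F$ on $[1,\infty)^I$ is \emph{$M$-moderate} if $F(x')\le\rho^MF(x)$ whenever $\rho\ge1$ and $\rho^{-1}x\le x'\le\rho x$.
\end{definition}

A vector $\rr\in\Dy^\Un$ assigns a scale to each unit. For a node $u\ne o$ let $\hat r_u$ be the largest $r_v$ among the strict ancestors $v$ of $u$, and let $\hat r_o=1$. Define
\[
 W(\rr)=\|\rr\|^{2\tau}\prod_{v\in\Un}\frac1{r_v}\min\Big(1,\frac{\hat r_v}{r_v}\Big)^2 .
\]

\begin{theorem}\label{thm:coef}
For every $M$-moderate $F$ on $[1,\infty)^\R$,
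\[
 \sum_\n b_\n F(\bar\n)\asymp\sum_{\rr\in\Dy^\Un}W(\rr)\,F\big((\hat r_i^2)_{i\in\R}\big),
\]
with constants that depend on $F$ only through $M$.
\end{theorem}

Informally, $r_v^2$ is the size of an exceptionally large family born at $v$. Such a family is more likely when an ancestor has already sent many particles to $v$, which explains the role of $\hat r_v$.

\subsection{Kernels of the equivariant network}\label{sec:eq}

For $S\subseteq\Un$ let $\tp(S)$ consist of the members of $S$ that have no strict ancestor in $S$. Put $\cost(\emptyset)=0$ and otherwise
\begin{equation}\label{eq:cost}
 \cost(S)=|S|+2\,|\tp(S)|+m\,|\R(S)|-2\tau .
\end{equation}
Given $\kk$, let $K_1>\dots>K_J$ be the distinct values of its entries that exceed $1$, and let $K_{J+1}=1$. Write
\[
 A_j=\{i:k_i\ge K_j\},\qquad \rho_j=K_j/K_{j+1}\qquad(1\le j\le J).
\]

\begin{definition}
A \emph{plan} for $\kk$ is a sequence $\Ch_1,\dots,\Ch_J$ of nonempty families of subsets of $\Un$ such that:
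\begin{enumerate}
\item the members of $\Ch_j$ cover $A_j$, are totally ordered by inclusion, and have a common cost $c_j$;
\item every member of $\Ch_j$ is contained in, or equal to, every member of $\Ch_{j+1}$.
\end{enumerate}
\end{definition}

The simplest plans are nested sets $S_1\subseteq\dots\subseteq S_J$ with $S_j$ covering $A_j$. Families with several members record ties. The set of plans is finite and depends on $\kk$ only through $A_1,\dots,A_J$. We can now state our main result.

\begin{theorem}\label{thm:main}
For CGPK and for CNTK, uniformly over all $\kk\in\N^\R$,
\begin{equation}\label{eq:main}
 \lambda_\kk\;\asymp\;\max_{\text{\rm plans for }\kk}\ \prod_{j=1}^J\rho_j^{-c_j}\,(1+\log\rho_j)^{|\Ch_j|-1}.
\end{equation}
(The right-hand side is $1$ when $J=0$.)
\end{theorem}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item Let $\emptyset\ne A\subseteq\R$. If $k_i\asymp k$ for $i\in A$ and $k_i\lesssim1$ otherwise, then
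\[
 \lambda_\kk\asymp k^{2\tau-e(A)},\qquad e(A)=\min\big\{3|S|+m|\R(S)|:\ S\text{ covers }A\big\}.
\]
\item For all $\kk$, $\lambda^{\rm CNTK}_\kk\asymp\|\bar\kk\|^2\lambda^{\rm CGPK}_\kk$. Equivalently, the RKHS norms satisfy $\|f\|_{\rm CGPK}\asymp\|(1-\Delta)^{1/2}f\|_{\rm CNTK}$, where $\Delta$ is the Laplace--Beltrami operator of $(\mathbb S^{\zeta-1})^d$.
\item For all $\kk$,
\[
 \|\bar\kk\|^{-\beta-D}\lesssim\lambda_\kk\lesssim\|\bar\kk\|^{-\beta}\prod_{i\in\R}\bar k_i^{-m}.
\]
For the standard network also $\lambda_\kk\gtrsim\|\bar\kk\|^{2\tau}\prod_{i\in\R}\bar k_i^{-(m+3)}$.
\end{enumerate}
\end{corollary}

Part 3 implies both sides of \eqref{eq:old}. So the upper bound there is true, although the coefficient bound from which it was derived is not.

Part 1 describes the effect of geometry. For two pixels at distance $\delta$ in the standard network, the cheapest cover consists of either two singletons or one interval. Hence
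\[
 e(A)=\min\Big\{6+2m,\ \ 3+m\Big(1+(q-1)\Big\lceil\frac{\delta}{q-1}\Big\rceil\Big)\Big\}.
\]
The exponent depends on both $\delta$ and $q$, neither of which appears in the exponents of \eqref{eq:old}. For $q=2$ and any $A$, each gap between consecutive elements of $A$ is either covered or skipped, so
\[
 e(A)=3+m|A|+\sum_{\text{gaps}}\min(3,\ m\cdot\text{number of pixels in the gap}).
\]

Unequal frequencies produce further regimes. For $d=q=L=2$ and $k_1\ge k_2\ge1$, the two competing plans are $\{o\}\subseteq\{o\}$ and $\{(1,1)\}\subseteq\{(1,1),o\}$. They give
\begin{equation}\label{eq:two}
 \lambda_{(k_1,k_2)}\asymp k_1^{-\beta-2m}+k_1^{-\beta-m}k_2^{-m-1}.
\end{equation}
The first term describes every ray with $k_2\asymp k_1$, but the second dominates once $k_2\ll k_1^{m/(m+1)}$. With overlapping patches the answer need not even be a maximum of monomials.

\begin{proposition}\label{prop:log}
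Consider the CGPK of the standard network with $\zeta=2$, $q=8$, $L=3$ and $d=15$. Let $k\ge2$, $k_1=\dots=k_8=k$ and $k_9=k_{11}=k^4$, and let the other frequencies be zero. Then $\lambda_\kk\asymp k^{-43}\log k$.
\end{proposition}

\subsection{Positional bias}\label{sec:pos}

The weights $w_{vu}$ do not appear in \eqref{eq:main}, so their effect must be sought in the constants. Let $p_i$ be the sum, over all paths from $o$ to pixel $i$, of the product of the weights along the path. In the standard network $p_i$ is the number of such paths divided by $q^{L-1}$.

\begin{theorem}\label{thm:pos}
Suppose that $o$ is the only unit whose receptive field is all of $\R$, and fix $\varepsilon>0$. As $\|\kk\|\to\infty$ with $\min_{i\in\R}k_i\ge\varepsilon\|\kk\|$,
\[
 \lambda_\kk=(1+o(1))\,\frac{2^{D+\beta-2}}{\pi^{3/2}}\,\Gamma\Big(\frac{D+\beta}2\Big)
 \Big(\frac{\Gamma(\zeta/2)}{2\sqrt\pi}\Big)^{|\R|}
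 \Big(\prod_{i\in\R}p_i\Big)^{-m/2}\Big(\sum_{i\in\R}\frac{k_i^2}{p_i}\Big)^{-(D+\beta)/2}.
\]
\end{theorem}

The hypothesis holds for the standard network with $q\ge2$ and $d\ge(L-1)(q-1)+1$. In this range of frequencies, $k_i$ acts as $k_i/\sqrt{p_i}$. Among the rearrangements of a given $\kk$, the leading term is therefore largest when the highest frequencies are placed on the pixels with the most paths.

\subsection{Trace and GAP kernels}\label{sec:trace}

Let $s_a$ be the cyclic shift by $a$ pixels, and let $\mathcal K$ be $\Sigma_o$ or $\Theta_o$. A fully connected head gives the trace kernel $d^{-1}\sum_a\mathcal K(s_a\x,s_a\z)$. Global average pooling (GAP) gives $d^{-2}\sum_{a,a'}\mathcal K(s_a\x,s_{a'}\z)$. As shown in \cite{ggjb}, their spectra are obtained by averaging over shifts. For $\kk\in\N^d$, let $\Psi(\kk)$ be the right-hand side of \eqref{eq:main} if $\kk$ is supported in $\R$, and zero otherwise.

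\begin{corollary}\label{cor:trace}
\leavevmode
\begin{enumerate}
\item For a nonempty set $I$ of shifts, the kernel $|I|^{-1}\sum_{a\in I}\mathcal K(s_a\x,s_a\z)$ has eigenvalues $\asymp\max_{a\in I}\Psi(s_a\kk)$, uniformly in $\kk$. This includes the trace kernels and the CNTK-EqNet of \cite{ggjb}. The GAP kernel acts as the trace kernel on shift invariant functions and vanishes on their orthogonal complement.
\item For each of these kernels, the $j$-th largest eigenvalue, counted with multiplicity, satisfies $\mu_j\asymp j^{-1-\beta/D}$.
\end{enumerate}
\end{corollary}

\section{Related Work}

The setting, the eigenfunctions and the reduction of the heads to one output come from \cite{ggjb}. Barzilai et al.\ \cite{barzilai} extended \eqref{eq:old} to residual networks, with the same gap between the exponents.

The closest result is that of Cagnetta, Favero and Wyart \cite[Thms.~3.1 and C.1]{cfw}. For non-overlapping patches, where the graph is a tree, they expand the kernel at its singularities. They obtain the decay $\|\kk\|^{-\beta-m|\R(v)|}$, where $v$ is the lowest unit whose receptive field contains the support of $\kk$. For $\zeta\ge3$ this is stated along fixed directions. Corollary~\ref{cor:main}(1) with $A=\R(v)$ recovers their exponent, and \eqref{eq:two} shows that it does not hold uniformly in $\kk$. Theorem~\ref{thm:pos} and Corollary~\ref{cor:trace}(2) are counterparts, allowing overlaps, of their ray asymptotics and their capacity exponent. Theorem~\ref{thm:main} goes beyond their result for trees as well.

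Xiao \cite{xiao} also expresses eigenvalues through an optimization problem on the network graph, but for bounded frequency and growing input dimension. Kernels with a single convolutional layer are analyzed in \cite{favero,mm}, and hierarchical kernels with polynomial upper layers in \cite{bietti}. For fully connected networks see \cite{biettibach,chenxu}, and \cite{hs} for other activations.

The branching process we use is the sampling procedure of Daniely et al.\ \cite{dfgs}. Liang and Tran-Bach \cite{liang} used its single-type version to study fully connected kernels, including their spectra. That rare events in heavy-tailed multi-type branching processes arise from several large families, selected by a discrete optimization problem, was shown by Blanchet et al.\ \cite{blwz}. Their asymptotics concern dilations of a fixed set. We need estimates that are uniform over unrelated scales in different coordinates, and we prove them directly.

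\section{Conclusion}

We have found the order of all eigenvalues of deep ReLU CGPKs and CNTKs on the multisphere, and hence their RKHS norms up to equivalence. The order is governed by how economically the receptive fields of the hidden units can cover the pixels on which a function oscillates. Our constants depend on the architecture, and we have not tracked their growth with the depth or the image size. The exact constants outside the range of Theorem~\ref{thm:pos} also remain to be determined.

\appendix
\section*{Appendix}

\section{Power series coefficients}

This section proves the results of Section~\ref{sec:coef}.

\subsection{The branching process}

Write $\kappa_1(u)=\sum_ja_ju^j$. Since $\kappa_1'=\kappa_0$ and $\kappa_1''(u)=\pi^{-1}(1-u^2)^{-1/2}$,
\[
 a_0=\frac1\pi,\qquad a_1=\frac12,\qquad a_{2l+2}=\frac{\binom{2l}{l}4^{-l}}{\pi(2l+1)(2l+2)},\qquad a_{2l+3}=0\qquad(l\ge0).
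\]
As $\kappa_1(1)=\kappa_0(1)=1$, these are the probabilities of a random variable $\xi$ with mean one. By Stirling's formula,
\begin{equation}\label{eq:aj}
 j^{5/2}a_j\to\sqrt2\,\pi^{-3/2}\quad\text{along even }j.
\end{equation}
Hence for $y\ge2$,
\begin{equation}\label{eq:tail}
 \Prob(\xi>y)\lesssim y^{-3/2}\lesssim\Prob(y\le\xi\le2y),\qquad \E[\xi^2;\xi\le y]\lesssim y^{1/2}.
\end{equation}

Start with one particle, of generation zero, at $o$. Each particle at a unit $v$ has an independent number of offspring distributed as $\xi$. Each of them is placed independently at the child $u$ with probability $w_{vu}$. Particles at pixels do not reproduce. Let $Z_u$ be the total number of particles at $u$, and let $N=(Z_i)_{i\in\R}$.

Give a particle of generation $j$ the mass $2^{-j-1}$ if it is at a unit and $2^{-j}$ if it is at a pixel. Let $\omega$ be the total mass. Generations are bounded by $|\Un|$ and $Z_o=1$, so
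\begin{equation}\label{eq:omega}
 \omega\asymp\|\bar Z\|.
\end{equation}

\begin{lemma}\label{lem:gf}
$\Sigma_o=\E[\tbf^N]$ and $\Theta_o=\E[\omega\,\tbf^N]$. That is, $b_\n=\E[\omega^\tau;N=\n]$.
\end{lemma}

\begin{proof}
We prove the identities for the process started at any node, by induction from the pixels, where they are trivial. At a unit with $\xi$ offspring, $N=\sum_{l\le\xi}N_l$ and $\omega=\frac12+\frac12\sum_{l\le\xi}\omega_l$, where the pairs $(N_l,\omega_l)$ are i.i.d.\ and independent of $\xi$. By induction $\E[\tbf^{N_l}]=g_v$ and $\E[\omega_l\tbf^{N_l}]=\sum_uw_{vu}\Theta_u$. Conditioning on $\xi$ and using $\sum_jja_jg_v^{j-1}=\kappa_0(g_v)$ gives \eqref{eq:rec}.
\end{proof}

The next lemma will remove parity restrictions.

\begin{lemma}\label{lem:parity}
The series $g_o$ has a positive constant term, and each $t_i$ with $i\in\R$ has a positive coefficient in it. Moreover $b_{\n+\boldsymbol\epsilon}\gtrsim b_\n$ for all $\n$ and all $\boldsymbol\epsilon\in\{0,1\}^\R$.
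\end{lemma}

\begin{proof}
The constant term is positive because some child of $o$ is a unit and $a_0>0$. The coefficient of $t_i$ is positive because there is a path from $o$ to $i$ and $a_1>0$.

Write $f\preceq h$ if the coefficients of $f$ are at most a fixed multiple of those of $h$, and put $g=g_o$. Then $t_i\preceq g$ and $t_i\preceq g^2$. Since $a_j\asymp a_{j+2}$ for even $j$, we get, with sums over even $j\ge2$,
\[
 t_i\kappa_1(g)\preceq g+g^2+\sum a_jg^{j+2}\preceq\kappa_1(g),\qquad
 t_i\kappa_0(g)\preceq g+\sum ja_jg^{j+1}\preceq\kappa_0(g).
\]
By \eqref{eq:rec}, $t_i\Sigma_o\preceq\Sigma_o$ and $t_i\Theta_o\preceq\Theta_o$. Apply this once for each $i$ with $\epsilon_i=1$.
\end{proof}

\subsection{Reproduction at one unit}

Fix a unit $v$. For $x\in[1,\infty)^\V$ and $y\ge1$, let $x[y]$ be obtained from $x$ by replacing $x_u$ with $\max(x_u,y)$ for every child $u$ of $v$. Define
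\[
 Q_vF(x)=\sum_{s\in\Dy}\frac1s\min\Big(1,\frac{x_v}{s^2}\Big)F\big(x[\max(x_v,s^2)]\big).
\]
If $F$ is bounded and $M$-moderate, then $Q_vF$ is bounded, and it is $(M+1)$-moderate because each summand is.

\begin{lemma}\label{lem:step}
Let $F$ be bounded and $M$-moderate on $[1,\infty)^\V$, and let $z\in\N^\V$. Let $Y\in\N^\V$ count, by location, the immediate offspring of $z_v$ particles at $v$. Let $\mathcal E$ be the event that $Y_u\ge1$ for every child $u$ of $v$. Then
\[
 \E\big[F(\overline{z+Y})\big]\lesssim Q_vF(\bar z),\qquad\text{and, if }z_v\ge1,\qquad
 \E\big[F(\overline{z+Y});\mathcal E\big]\gtrsim Q_vF(\bar z).
\]
The constants depend only on $M$ and the architecture.
\end{lemma}

\begin{proof}
Put $j=z_v$, and let $X=\xi_1+\dots+\xi_j$ be the total number of offspring. The function $f(y)=F(\bar z[y])$ is $M$-moderate on $[1,\infty)$. The terms of $Q_vF(\bar z)$ with $s^2\le\bar j$ add up to between $f(\bar j)$ and $2f(\bar j)$. Therefore
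\begin{equation}\label{eq:T}
 Q_vF(\bar z)\asymp T:=f(\bar j)+\sum_{s\in\Dy,\ s^2>\bar j}\bar j\,s^{-3}f(s^2).
\end{equation}

\textbf{Splitting among the children.}
Condition on $X=n$, and let $B$ be the event that $Y_u\ge w_{vu}n/2$ for all children $u$. By Hoeffding's inequality $\Prob(B^c\mid X=n)\lesssim e^{-cn}$. The vectors $\overline{z+Y}$ and $\bar z[\bar n]$ always agree entrywise within a factor $2\bar n$, and on $B$ they agree within a constant factor. Hence
\[
 \E[F(\overline{z+Y})\mid X=n]\lesssim\big(1+e^{-cn}(2\bar n)^M\big)f(\bar n)\lesssim f(\bar n).
\]
There is a constant $n_*\ge2$ such that for $n\ge n_*$ we have $B\subseteq\mathcal E$ and $\Prob(B\mid X=n)\ge1/2$. For these $n$, $\E[F(\overline{z+Y});\mathcal E\mid X=n]\gtrsim f(n)$. It remains to show that $\E f(\bar X)\lesssim T$, and that $\E[f(X);X\ge n_*]\gtrsim T$ when $j\ge1$.

\textbf{Upper bound.}
The case $j=0$ is trivial, so let $j\ge1$. Since $a_1=1/2$, $X$ dominates a binomial variable with parameters $j$ and $1/2$. Thus $\Prob(X<j/4)\le e^{-j/8}$, and this event contributes at most $e^{-j/8}j^Mf(j)\lesssim f(j)$. The event $j/4\le X\le8j$ also contributes $\lesssim f(j)$.

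For $y\ge2j$, truncate the $\xi_l$ at $y$. The truncated sum has mean at most $y/2$, so Chebyshev's inequality and \eqref{eq:tail} give
\[
 \Prob(X>y)\le j\,\Prob(\xi>y)+\frac{j\,\E[\xi^2;\xi\le y]}{(y/2)^2}\lesssim jy^{-3/2}.
\]
The intervals $(2s^2,8s^2]$ with $s\in\Dy$ and $s^2>j$ cover $(8j,\infty)$, and each contributes $\lesssim js^{-3}f(s^2)$. So $\E f(\bar X)\lesssim T$.

\textbf{Lower bound.}
Let $s\in\Dy$ with $s^2>j\ge1$. For $l\le j$ consider the event
\[
 n_*s^2\le\xi_l\le2n_*s^2,\qquad \sum_{l'\ne l}\xi_{l'}\le2j .
\]
These $j$ events are disjoint, because $n_*s^2>2j$. By \eqref{eq:tail}, independence and Markov's inequality, each has probability $\gtrsim s^{-3}$. So $X\in[n_*s^2,3n_*s^2]$ with probability $\gtrsim js^{-3}$. These intervals are disjoint for different $s\in\Dy$, and $f\asymp f(s^2)$ on each. Hence $\E[f(X);X\ge n_*]$ is at least a constant times the sum over $s$ in \eqref{eq:T}.

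Finally, by the law of large numbers there is a constant $j_*\ge2n_*$ with $\Prob(j/2\le X\le2j)\ge1/2$ for $j\ge j_*$. For these $j$ we get $\E[f(X);X\ge n_*]\gtrsim f(j)$. For $j<j_*$, the first term of the sum in \eqref{eq:T} has $s^2\le4j_*$ and is itself $\gtrsim f(j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coef}}

By Lemma~\ref{lem:gf}, the theorem is the case of the following proposition in which $F$ depends only on the pixel coordinates.

\begin{proposition}\label{prop:comp}
For every $M$-moderate $F$ on $[1,\infty)^\V$,
\[
 \E[\omega^\tau F(\bar Z)]\asymp\sum_{\rr\in\Dy^\Un}W(\rr)F(\hat\rr^2),
\]
with constants that depend only on $M$ and the architecture.
\end{proposition}

\begin{proof}
First let $\tau=0$. The minimum of $F$ and a positive constant is $M$-moderate, so by monotone convergence we may assume that $F$ is bounded.

List the units as $v_1=o,v_2,\dots,v_H$, with every unit before its children, and let them reproduce in this order. Let $Z^{(j)}$ count the particles created by the end of step $j$, including the initial one. Then $\overline{Z^{(0)}}=\one$ and $Z^{(H)}=Z$. Define $F_H=F$ and $F_{j-1}=Q_{v_j}F_j$. All these functions are bounded and $(M+H)$-moderate.

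Lemma~\ref{lem:step}, applied conditionally on the first $j-1$ steps, gives
\[
 \E F_j(\overline{Z^{(j)}})\lesssim\E F_{j-1}(\overline{Z^{(j-1)}}).
\]
Let $\mathcal G_j$ be the event that $\mathcal E$ occurs at each of the first $j$ steps. On $\mathcal G_{j-1}$ there is a particle at $v_j$, since either $v_j=o$ or a parent of $v_j$ has already reproduced. So the lemma also gives
\[
 \E[F_j(\overline{Z^{(j)}});\mathcal G_j]\gtrsim\E[F_{j-1}(\overline{Z^{(j-1)}});\mathcal G_{j-1}].
\]
Iterating both inequalities yields $\E F(\bar Z)\asymp F_0(\one)$.

Now expand $F_0(\one)=Q_{v_1}\cdots Q_{v_H}F(\one)$, and call $r_v$ the summation variable of $Q_v$. For $u\ne o$, $\hat r_u$ is the maximum of $\max(\hat r_v,r_v)$ over the parents $v$ of $u$. By induction, the coordinate $x_u$ therefore equals $\hat r_u^2$ once all parents of $u$ have been treated. So $Q_v$ contributes the factor $r_v^{-1}\min(1,\hat r_v^2/r_v^2)$, and the final argument of $F$ is $\hat\rr^2$. This proves the case $\tau=0$.

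For $\tau=1$, apply that case to the $(M+1)$-moderate function $\|x\|F(x)$. Then use \eqref{eq:omega} and $\|\hat\rr\|=\|\rr\|$, which holds because every unit has a child.
\end{proof}

\subsection{Failure of the pointwise product bound}\label{app:false}

Take the CGPK of the standard network with $d=q=L=2$. Given that the initial particle has $j$ offspring, $N/j\to(1/2,1/2)$ in probability as $j\to\infty$. Fix $\varepsilon>0$ and let
\[
 B_K=\{\n:\ K/4\le n_1,n_2\le2K,\ |n_1-n_2|\le\varepsilon K\}.
\]
For large $K$, $\sum_{\n\in B_K}b_\n\ge\frac12\Prob(K\le\xi\le2K)\ge cK^{-3/2}$, with $c$ independent of $\varepsilon$. The set $B_K$ has $O(\varepsilon K^2)$ points. A bound $b_\n\lesssim(n_1n_2)^{-7/4}$ would make the sum $O(\varepsilon K^{-3/2})$, which is a contradiction for small $\varepsilon$.

\section{Kernels of the equivariant network}

This section proves the results of Section~\ref{sec:eq}.

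\subsection{Eigenvalues of monomials}

Let $\phi_k(n)$ be the eigenvalue of $\langle x,z\rangle^n$ on harmonics of degree $k$ on $\mathbb S^{\zeta-1}$. Integrating the power series term by term, as in \cite[Lemma~3.1]{ggjb}, gives
\begin{equation}\label{eq:lam}
 \lambda_\kk=\sum_\n b_\n\Phi_\kk(\n),\qquad \Phi_\kk(\n)=\prod_{i\in\R}\phi_{k_i}(n_i).
\end{equation}

\begin{lemma}\label{lem:phi}
Let $\gamma=\Gamma(\zeta/2)/(2\sqrt\pi)$. We have $\phi_k(n)=0$ unless $n-k\in2\N$, and:
\begin{enumerate}
\item For every $M\ge0$, $0\le\phi_k(n)\le C_M\,\bar n^{-m/2}\min(1,\sqrt{\bar n}/\bar k)^M$.
\item If $n\ge k^2$, then $\phi_k(n)+\phi_k(n+1)\gtrsim\bar n^{-m/2}$.
\item If $K\to\infty$, $k/K\to\vartheta$, $n/K^2\to y>0$ and $n-k$ is even, then $K^m\phi_k(n)\to2\gamma(2/y)^{m/2}e^{-\vartheta^2/(2y)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Funk--Hecke and Rodrigues formulas give
\[
 \phi_k(n)=\frac{\Gamma(\zeta/2)}{2^k\sqrt\pi\,\Gamma(k+m/2)}\int_{-1}^1\frac{d^k(t^n)}{dt^k}\,(1-t^2)^{k+m/2-1}\,dt .
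\]
This vanishes unless $n-k\in2\N$. In that case put $h=(n+k)/2\in[n/2,n]$. The beta integral and the duplication formula yield
\[
 \phi_k(n)=2^{-n}\binom nh\cdot\frac{\Gamma(\zeta/2)\,\Gamma(h+1)}{\Gamma(h+\zeta/2)} .
\]
The second factor is $\asymp\bar n^{-(m-1)/2}$, and it is asymptotic to $\Gamma(\zeta/2)h^{-(m-1)/2}$ as $h\to\infty$. The first factor is the probability that a simple random walk is at $k$ at time $n$. By Stirling's formula it is $\lesssim\bar n^{-1/2}e^{-ck^2/\bar n}$ always, it is $\gtrsim\bar n^{-1/2}$ when $n\ge k^2$, and it is asymptotic to $\sqrt{2/(\pi n)}\,e^{-k^2/(2n)}$ when $n\to\infty$ with $k^2/n$ bounded. The three claims follow.
\end{proof}

\subsection{Reduction to a sum over scales}

For $\rr\in\Dy^\Un$ and $\y\in(0,\infty)^\R$ define
\[
 G(\rr)=W(\rr)\prod_{i\in\R}\hat r_i^{-m},\qquad
 \Lambda(\y)=\sum_{\rr:\ \hat r_i\ge y_i\ \forall i\in\R}G(\rr).
\]
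The level sets $S_h=\{v:r_v>2^h\}$, $h\in\N$, put the vectors $\rr$ in bijection with the sequences $S_0\supseteq S_1\supseteq\cdots$ of subsets of $\Un$ that are eventually empty.

\begin{lemma}\label{lem:levels}
\leavevmode
\begin{enumerate}
\item $G(\rr)=\prod_{h\ge0}2^{-\cost(S_h)}$.
\item $\sum_{\|\rr\|\ge K}W(\rr)\lesssim K^{-\beta}$ for $K\ge1$. In particular $\sum_\rr G(\rr)<\infty$.
\item $\Lambda(2\y)\ge2^{-\cost(\Un)}\Lambda(\y)$. Consequently $\Lambda(\y)\asymp\Lambda(\y')$ whenever $y_i\asymp y_i'$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The base-two logarithms of $r_v$, $\max(1,r_v/\hat r_v)$, $\hat r_i$ and $\|\rr\|$ count, respectively, the levels $h$ with $v\in S_h$, $v\in\tp(S_h)$, $i\in\R(S_h)$ and $S_h\ne\emptyset$. This proves part 1.

A nonempty $S$ has $|\tp(S)|\ge1$, so the same counts give $W(\rr)\le\|\rr\|^{2\tau-2}\prod_vr_v^{-1}$. Part 2 follows from $2\tau-2\le0$ and $\sum_{\|\rr\|\ge K}\prod_vr_v^{-1}\lesssim1/K$.

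The injection $\rr\mapsto2\rr$ doubles $\hat r_i$ for every pixel $i$, and it inserts $\Un$ at the start of the sequence of level sets. This gives the inequality in part 3. The consequence holds because $\Lambda$ is non-increasing in each variable.
\end{proof}

\begin{lemma}\label{lem:Lambda}
$\lambda_\kk\asymp\Lambda(\bar\kk)$ uniformly over $\kk\in\N^\R$.
\end{lemma}

\begin{proof}
Let $\theta_\y(x)=\min(1,\min_{i\in\R}\sqrt{x_i}/y_i)$, and fix $M>\cost(\Un)$. The function $\theta_\y(x)^M\prod_{i\in\R}x_i^{-m/2}$ is $\frac12(M+D)$-moderate for every $\y$. Theorem~\ref{thm:coef} gives the first relation in
\begin{equation}\label{eq:soft}
 \sum_\n b_\n\,\theta_\y(\bar\n)^M\prod_i\bar n_i^{-m/2}\asymp\sum_\rr G(\rr)\,\theta_\y(\hat\rr^2)^M\asymp\Lambda(\y),
\end{equation}
uniformly in $\y$. For the second, the terms with $\theta_\y=1$ add up to $\Lambda(\y)$. By Lemma~\ref{lem:levels}(3), the terms with $2^{-h-1}<\theta_\y\le2^{-h}$ add up to at most
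\[
 2^{-hM}\Lambda(2^{-h-1}\y)\le2^{-hM+(h+1)\cost(\Un)}\Lambda(\y),
\]
and the coefficient of $\Lambda(\y)$ is summable over $h\ge0$.

\textbf{Upper bound.} Combine \eqref{eq:lam}, Lemma~\ref{lem:phi}(1) and \eqref{eq:soft} with $\y=\bar\kk$.

\textbf{Lower bound.} By Lemmas~\ref{lem:parity} and~\ref{lem:phi}(2),
\begin{equation}\label{eq:low}
 2^{|\R|}\lambda_\kk\ge\sum_\n\sum_{\boldsymbol\epsilon\in\{0,1\}^\R}b_{\n+\boldsymbol\epsilon}\Phi_\kk(\n+\boldsymbol\epsilon)
 \gtrsim\sum_{\n\ge\kk^2}b_\n\prod_i\bar n_i^{-m/2}.
\end{equation}
For $\theta,\delta\in(0,1]$, the indicator of $\{\theta\ge\delta\}$ is at least $\theta^{M+1}-\delta\theta^M$. Using \eqref{eq:soft} with the exponents $M+1$ and $M$ we obtain
\[
 \sum_{\n:\ \theta_\y(\bar\n)\ge\delta}b_\n\prod_i\bar n_i^{-m/2}\ge(c-C\delta)\Lambda(\y),
\]
with $c,C>0$ independent of $\y$ and $\delta$. Fix $\delta\le\min(1,c/(2C))$ and take $\y=2\bar\kk/\delta$. Then $\theta_\y(\bar\n)\ge\delta$ implies $\bar\n\ge4\bar\kk^2$, and so $\n\ge\kk^2$. By \eqref{eq:low} and Lemma~\ref{lem:levels}(3), $\lambda_\kk\gtrsim\Lambda(2\bar\kk/\delta)\asymp\Lambda(\bar\kk)$.
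\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:Lambda} it suffices to evaluate $\Lambda(\bar\kk)$. If $J=0$ this is the positive constant $\Lambda(\one)$. Otherwise put
\[
 \ell_j=\lceil\log_2\rho_j\rceil+|\Un|,\qquad h_j=\ell_j+\dots+\ell_J,\qquad h_{J+1}=0.
\]
Then $2^{\ell_j}\asymp\rho_j$ and $\ell_j\asymp1+\log\rho_j$. Also $2^{h_j}\asymp K_j$, since $J\le|\R|$. Let $y_i=2^{h_j}$ if $k_i=K_j$ with $j\le J$, and let $y_i=1$ if $k_i\le1$. By Lemma~\ref{lem:levels}, $\Lambda(\bar\kk)\asymp\Lambda(\y)$. Moreover, $\Lambda(\y)$ is the sum of $\prod_h2^{-\cost(S_h)}$ over the nested, eventually empty sequences in which $S_h$ covers $A_j$ for all $h$ in the $j$-th \emph{block} $h_{j+1}\le h<h_j$.

\textbf{Lower bound.}
Fix a plan. Fill the $j$-th block with the members of $\Ch_j$ in decreasing order, using each at least once, and let $S_h=\emptyset$ for $h\ge h_1$. All such sequences occur in the sum. Since $|\Ch_j|\le|\Un|<\ell_j$, they contribute
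\[
 \prod_j\binom{\ell_j-1}{|\Ch_j|-1}2^{-c_j\ell_j}\asymp\prod_j\ell_j^{|\Ch_j|-1}2^{-c_j\ell_j}.
\]
This is comparable to the term of the plan in \eqref{eq:main}.

\textbf{Upper bound.}
By Lemma~\ref{lem:levels}(2), summing over the levels $h\ge h_1$ costs at most a constant factor. Group the initial parts $(S_h)_{h<h_1}$ according to the families $\mathcal D_j$ of sets that occur in each block. The number of groups is bounded. Let $\Ch_j$ consist of the members of $\mathcal D_j$ of least cost $c_j$. Then $\Ch_1,\dots,\Ch_J$ is a plan.

Within a group, the $j$-th block is determined by the multiplicities $(n_S)_{S\in\mathcal D_j}$, which add up to $\ell_j$. Costs are integers, so the block has weight at most $2^{-c_j\ell_j}\prod_{S\in\mathcal D_j\setminus\Ch_j}2^{-n_S}$. Once the multiplicities outside $\Ch_j$ are fixed, there are at most $\ell_j^{|\Ch_j|-1}$ choices for the others. Summing the geometric series, the group contributes at most $\prod_j\ell_j^{|\Ch_j|-1}2^{-c_j\ell_j}$. \qed

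\subsection{Proof of Corollary~\ref{cor:main}}

(1) By Lemmas~\ref{lem:Lambda} and~\ref{lem:levels}(3) we may assume that $k_i=k\ge2$ on $A$ and $k_i=0$ elsewhere. Then $J=1$ and $\rho_1=k$. Replacing $S$ by $\tp(S)$ preserves $\R(S)$, and it lowers the cost strictly unless $S=\tp(S)$. So every cheapest cover has $S=\tp(S)$ and cost $3|S|+m|\R(S)|-2\tau$. This expression bounds $\cost(S)$ from above for every nonempty $S$, so the least cost is $e(A)-2\tau$. The expression is strictly increasing in $S$, so no two cheapest covers are nested. Hence the leading term of \eqref{eq:main} has no logarithm.

(2) The two kernels have the same plans, each $c_j$ is smaller by $2$ for CNTK, and $\prod_j\rho_j=\|\bar\kk\|$. For the statement on norms, the squared RKHS norm of $f$ is $\sum_\kk\|f_\kk\|_{L^2}^2/\lambda_\kk$, where $f_\kk$ is its component of frequency $\kk$. On this component $1-\Delta$ acts as $1+\sum_ik_i(k_i+m-1)\asymp\|\bar\kk\|^2$.

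(3) The plan that uses only $\{o\}$ has $c_j=\beta+D$ for all $j$, which gives the first lower bound. Lemmas~\ref{lem:Lambda} and~\ref{lem:levels}(2) give
\[
 \lambda_\kk\lesssim\prod_i\bar k_i^{-m}\sum_{\|\rr\|\ge\|\bar\kk\|}W(\rr)\lesssim\|\bar\kk\|^{-\beta}\prod_i\bar k_i^{-m}.
\]
In the standard network, the sets $\{(1,i):i\in A_j\}$ form a plan with $c_j=(m+3)|A_j|-2\tau$. The last bound follows from $\prod_j\rho_j^{|A_j|}=\prod_i\bar k_i$. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

Identify the units with the subintervals of $[1,15]$ of lengths $1$, $8$ and $15$. Here $m=1$, $A_1=\{9,11\}$, $A_2=\{1,\dots,9,11\}$, $\rho_1=k^3$ and $\rho_2=k$. The cover $S^*=\{\{9\},\{11\}\}$ of $A_1$ costs $8$. Any other cover of $A_1$ contains a longer interval or consists of at least three singletons, and so costs at least $11$. Every cover of $A_2$ costs at least $13$. Hence plans with $\Ch_1\ne\{S^*\}$ have $3c_1+c_2\ge46$.

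Now let $S\supseteq S^*$ cover $A_2$. If $o\in S$, then $\cost(S)\ge3+2+15=20$. Otherwise we distinguish cases by the number of intervals of length $8$ in $S$.
\begin{itemize}
\item If there is none, then $\cost(S)\ge40$.
\item If there is one, it misses at least two pixels of $A_2$. So $|\tp(S)|\ge3$ and $\cost(S)\ge|S|+16$, where $|S|\ge3$.
\item If there are at least two, then $|S|\ge4$ and $|\tp(S)|\ge2$. If pixel $10$ is covered, then $\cost(S)\ge|S|+15$. If it is not, none of these intervals contains $11$, so $|\tp(S)|\ge3$ and $\cost(S)\ge|S|+16$.
\end{itemize}
Thus $\cost(S)\ge19$, and equality forces $|S|\in\{3,4\}$. A chain of such sets of cost $19$ therefore has at most two members. The chain
\[
 S^*\cup\{[1,8]\}\ \subset\ S^*\cup\{[1,8],[4,11]\}
\]
has costs $3+6+10=19$ and $4+4+11=19$. So the maximum in \eqref{eq:main} has order $k^{-24}k^{-19}\log k$. \qed

\section{Positional bias}

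This section proves Theorem~\ref{thm:pos}. Constants may now depend on $\varepsilon$. Put $K=\|\kk\|$. By compactness it suffices to consider sequences with $\kk/K\to\boldsymbol\vartheta\in[\varepsilon,1]^\R$. By \eqref{eq:lam} and Lemma~\ref{lem:gf}, $\lambda_\kk=\E[\omega^\tau\Phi_\kk(N)]$. We split this expectation according to the number $\xi$ of offspring of the initial particle.

\begin{lemma}\label{lem:rem}
If $\delta K\ge1$, then $\E[\omega^\tau\Phi_\kk(N);\xi\le\delta^2K^2]\lesssim\delta^{1/2}K^{-D-\beta}$, with a constant independent of $\delta$.
\end{lemma}

\begin{proof}
Let $u=v_2$ in the ordering used for Proposition~\ref{prop:comp}. Its only parent is $o$, so $Z_u\le\xi$ and $\hat r_u=r_o$. On the event in question, $(\delta K)^{1/2}\bar Z_u^{-1/4}\ge1$. Choose $\ell\in\N$ with $2^\ell\le K<2^{\ell+1}$, and put $\y=2^\ell\one$ and $M=D+\beta+1$. Apply Lemma~\ref{lem:phi}(1), and then Proposition~\ref{prop:comp} with $F(x)=x_u^{-1/4}\theta_\y(x)^M\prod_{i\in\R}x_i^{-m/2}$. The expectation is at most a constant times
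\[
 \delta^{1/2}\sum_\rr G(\rr)\,\theta_\y(\hat\rr^2)^M(2^\ell/r_o)^{1/2}.
\]
In terms of level sets,
\[
 \theta_\y(\hat\rr^2)=2^{-\#\{h<\ell:\ \R(S_h)\ne\R\}},\qquad 2^\ell/r_o\le2^{\#\{h<\ell:\ o\notin S_h\}}.
\]
So each summand is bounded by a product over levels. A level $h<\ell$ with $S_h=\{o\}$ contributes $2^{-D-\beta}$. Every other level $h<\ell$ contributes at most $2^{-D-\beta-1/2}$. Indeed, if $S_h$ does not cover $\R$, it contributes at most $2^{-M+1/2}$. If it does, then $|S_h|\ge2$ by the hypothesis of the theorem, and so $\cost(S_h)\ge D+\beta+1$.

The nested sequence $(S_h)_{h<\ell}$ is determined by the multiplicities of the sets $S\ne\{o\}$, and the levels $h\ge\ell$ cost a constant factor. The sum over $\rr$ is therefore at most a constant times $2^{-\ell(D+\beta)}\prod_{S\ne\{o\}}\sum_{n\ge0}2^{-n/2}\lesssim K^{-D-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
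Given $\xi=j$, the vector $(N,2\omega-1)$ is a sum of $j$ i.i.d.\ vectors. Their mean is $((p_i)_{i\in\R},1)$, because the offspring distribution has mean one and $\Theta_u(\one)=1$ for every node $u$. So $N/j\to(p_i)_{i\in\R}$ and $\omega/j\to1/2$ in $L^1$ as $j\to\infty$. Also, uniformly in $\kk$,
\[
 \Prob(N\equiv\kk\bmod2\mid\xi=j)=2^{-|\R|}\sum_{\tbf\in\{\pm1\}^\R}\tbf^\kk g_o(\tbf)^j\to2^{-|\R|},
\]
since the first part of Lemma~\ref{lem:parity} gives $|g_o(\tbf)|<1$ for every sign vector $\tbf\ne\one$. By Lemma~\ref{lem:phi}(1) with $M=m$, $K^D\Phi_\kk$ is uniformly bounded.

It follows that $K^D\,\E[(\omega/j)^\tau\Phi_\kk(N)\mid\xi=j]$ is bounded. By Lemma~\ref{lem:phi}(3), when $j/K^2\to y>0$ it converges to
\[
 \psi(y)=2^{-\tau}\gamma^{|\R|}\Big(\prod_ip_i\Big)^{-m/2}(2/y)^{D/2}e^{-E/(2y)},\qquad E=\sum_i\vartheta_i^2/p_i .
\]
Multiply by $K^\beta a_jj^\tau$ and sum over even $j>\delta^2K^2$. This is a Riemann sum in $y=j/K^2$ with mesh $2/K^2$, whose integrand is dominated by a multiple of $y^{\tau-5/2}$. By \eqref{eq:aj} and dominated convergence,
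\[
 K^{D+\beta}\,\E[\omega^\tau\Phi_\kk(N);\xi>\delta^2K^2]\to\frac1{\sqrt2\,\pi^{3/2}}\int_{\delta^2}^\infty y^{\tau-5/2}\psi(y)\,dy .
\]
Lemma~\ref{lem:rem} allows us to let $\delta\to0$. With $\sigma=(D+\beta)/2$ we have $\int_0^\infty y^{-1-\sigma}e^{-E/(2y)}dy=\Gamma(\sigma)(2/E)^\sigma$. Therefore
\[
 K^{D+\beta}\lambda_\kk\to2^{D+\beta-2}\pi^{-3/2}\,\Gamma(\sigma)\,\gamma^{|\R|}\Big(\prod_ip_i\Big)^{-m/2}E^{-\sigma},
\]
which is the stated formula.
\end{proof}

\section{Trace and GAP kernels}

This section proves Corollary~\ref{cor:trace}.

(1) The kernel $\mathcal K(s_a\x,s_a\z)$ has eigenvalue $\lambda_{s_a\kk}$ on SH-products of frequency $\kk$. Averaging over $a\in I$ and applying Theorem~\ref{thm:main} gives the first claim. Let $T$ and $T^{\rm Tr}$ be the integral operators of $\mathcal K$ and of its trace kernel, and let $\Pi$ be the orthogonal projection onto shift invariant functions. The operator of the GAP kernel is $\Pi T\Pi=\Pi T^{\rm Tr}\Pi$, and $T^{\rm Tr}$ commutes with $\Pi$. This gives the second claim.

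(2) For $\y\ge\one$, the number of SH-products on $\R$ with $\kk\le\y$ is $\asymp\prod_iy_i^m$. In particular, for $K\ge1$ there are $\asymp K^D$ of them with $\|\kk\|\le K$. By Corollary~\ref{cor:main}(3) their eigenvalues are $\gtrsim K^{-D-\beta}$. This proves the lower bound for $\mathcal K$.

By Lemmas~\ref{lem:Lambda} and~\ref{lem:levels}(2), and exchanging the sums over $\kk$ and $\rr$, the remaining eigenvalues add up to at most a constant times
\[
 \sum_{\|\rr\|>K}G(\rr)\prod_{i\in\R}\hat r_i^m=\sum_{\|\rr\|>K}W(\rr)\lesssim K^{-\beta}.
\]
So $n\mu_{2n}\le\sum_{j>n}\mu_j\lesssim K^{-\beta}$ for some $n\asymp K^D$, which proves the upper bound for $\mathcal K$.

Both arguments apply to averages of shifts, since these change the counts and the bounds by factors of at most $d$. For the GAP kernel, the upper bound follows from that of the trace kernel by part 1. For the lower bound, take the SH-products counted above, using the same basis of harmonics at each pixel, and sum over their orbits under shifts. An orbit has at most $d$ elements, so this gives $\gtrsim K^D$ orthogonal shift invariant eigenfunctions with eigenvalues $\gtrsim K^{-D-\beta}$. \qed

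\end{document}
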